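# Optimal fusion of categories in arbitrary two-factor designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Categories of a predictor that have the same effect should be fused. We ask when the correct fusion can be found if two predictors have many categories and the design is arbitrary. For nominal predictors, the smallest gap between distinct effects that permits exact recovery is determined up to a universal constant. This holds for every design, every number of clusters and every error probability below the reciprocal of the number of categories. The optimum is attained in polynomial time by fusing and refitting in a suitable order. For ordinal and spatial predictors the same holds up to a constant factor in model complexity. Pairwise $L_1$-penalties and clustering of least squares estimates can need a polynomially larger gap. With three nominal predictors, no efficient method comes within any polynomial factor of the optimum, unless a standard lattice problem is easy.

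## 1. Introduction

Since the work of Bondell and Reich (2009) and Gertheiss and Tutz (2010), penalizing differences of dummy coefficients has been a standard way to decide which categories should be distinguished. In the rent data of Gertheiss and Tutz, for example, urban districts and decades of construction are fused, and the reduced model is refitted. Their theory gives consistency when the number of categories is fixed. They also argue that simply clustering least squares estimates would suffer from the instability of these estimates.

With many categories, most combinations of two predictors are never observed, and least squares estimates can be unstable even if every category is frequent. Workers and firms, or students and teachers, are familiar examples [Jochmans and Weidner (2019)]. Two questions arise for a given design:

- How far apart must distinct effects be before any method can find the correct fusion?
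- Can this be achieved without searching through exponentially many models?

For a single predictor, Stokell, Shah and Tibshirani (2021) attain the minimax separation with a nonconvex penalty. For several predictors they show that the oracle estimate is a fixed point of their algorithm. Maj-Kańska, Pokarowski and Prochenka (2015) merge categories using $t$-statistics, and Nowakowski et al. (2023) start from a Group Lasso fit. These methods rely on an accurate initial estimate. Behdin et al. (2026) prove recovery for several predictors, but for the global solution of a mixed integer program. In a related model, Chen, Suh and Goldsmith (2016) recover labels in a known finite group from noisy differences. They show the importance of the minimum cut and leave computation open.

In the following, both questions are answered for two predictors, without conditions on the design. The effects are unknown real numbers, and the number of clusters is arbitrary. The difficulty of the problem turns out to be the largest standard error occurring in a *simple* model, which may be far smaller than the standard errors in the full model. We also show that the computational result is specific to two predictors.

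## 2. Fusion of categorial predictors

Let the categories of two predictors be numbered jointly by $1,\ldots,k$, with $k\ge3$. Observation $s$ falls into category $i(s)$ of the first predictor and $j(s)$ of the second. With the intercept absorbed, the model is

$$y_s=\beta_{i(s)}+\beta_{j(s)}+\epsilon_s,\qquad s=1,\ldots,n,$$

or $y=X\beta+\epsilon$. The errors are independent $N(0,\sigma^2)$ with known $\sigma$.

For a nominal predictor, all pairs of its categories are called *comparable*, and its complexity is the number of distinct coefficients. For an ordinal or spatial predictor, the comparable pairs are the neighbors in a given graph, which is a path in the ordinal case. Its complexity is one plus the number of neighboring pairs with different coefficients. Let $K(\beta)$ be the largest complexity among the predictors.

The aim is to recover the *pattern* of $\beta$, that is, the set of comparable pairs with equal coefficients. Define

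$$\Theta(K,\Delta)=\{\beta: K(\beta)\le K,\ \ |\beta_i-\beta_j|\notin(0,\Delta)\text{ for all comparable }(i,j)\}.$$

The minimax separation $\Delta^*(K,\alpha)$ is the infimum of all $\Delta>0$ for which some procedure recovers the pattern with probability at least $1-\alpha$ for every $\beta\in\Theta(K,\Delta)$. The procedure may know $K$ and $\Delta$ and use unlimited computation. Throughout, $2\le K\le k^2$ and $0<\alpha<1/2$.

### 2.1. The necessary separation

A vector *respects* a set $A$ of comparable pairs if its entries agree on each pair in $A$. Let $\sigma^2r_A(b)$ be the variance of the least squares estimate of the difference across pair $b$, in the model where the pairs in $A$ are fused. It is infinite if the difference is not estimable. The central quantity is

$$R_K=\sup\{(\beta_i-\beta_j)^2:\ (i,j)\text{ comparable},\ K(\beta)\le K,\ \|X\beta\|\le1\}.$$

Thus $\sigma^2R_K$ is the largest variance of a comparable difference in a fused model of complexity at most $K$. Proposition 1 in the Appendix gives

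$$\Delta^*(K,\alpha)\ge2\sigma z_{1-\alpha}\sqrt{R_K},\tag{1}$$

where $z_{1-\alpha}$ is the standard normal quantile. This bound would apply even if all but one of the fusions were known in advance. Our main result is that not knowing them costs very little.

### 2.2. Unordered categories

Put $z=\sqrt{2\log(8k^4/\alpha)}$ and start with $A=\emptyset$. The following steps are repeated until every comparable pair has been tested once.

1. For each untested pair $b$, let $V(b)=r_A(b)$, and let $\hat\delta_b$ be its estimated difference in the current model.
2. Choose the untested pair with the smallest $V(b)$.
3. Test it: if $|\hat\delta_b|\le\sigma z\sqrt{V(b)}$, add $b$ to $A$ and refit.

Ties are broken by a fixed rule, and a pair with $V(b)=\infty$ is fused. Note that pairs are taken in order of their *standard errors*, not of their estimates or $t$-statistics.

Each fusion makes other differences more precise. One might fear that the procedure runs out of precise comparisons, but Propositions 2 and 3 show that it does not. For two nominal predictors it recovers the pattern with probability at least $1-\alpha$ whenever

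$$\Delta>57\,\sigma z\sqrt{R_K}.\tag{2}$$

It uses neither $K$ nor $\Delta$. Together, (1) and (2) give

$$\Delta^*(K,\alpha)\asymp\sigma\sqrt{R_K\log(1/\alpha)}\qquad\text{for every design, every }K\text{ and all }\alpha\le1/k,\tag{3}$$

with universal constants.

For bounded $K$, the quantity $R_K$ is of order $1/\kappa$. Here $\kappa$ is the smallest number of observations whose removal makes some comparable difference inestimable. For $K\ge k$, $\sigma^2R_K$ is the largest variance of a comparable difference in the full model. Formula (3) covers the whole range between these cases.

### 2.3. Ordered categories and spatial information

If only neighbors are separated, other categories may have arbitrarily close effects and cannot safely be fused. On the other hand, at most $2(K-1)$ neighboring pairs differ. We exploit this by making tentative fusions.

Let $U$ be the set of untested pairs belonging to ordinal or spatial predictors. For these pairs, step 1 is replaced by the following.

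1′. Assign the pairs in $U$ independently and uniformly to $8K$ groups. For each $b\in U$ and each group $G$, estimate the difference across $b$ with $A\cup(G\setminus\{b\})$ fused. Retain the $4K-1$ groups with the smallest values of $r_{A\cup(G\setminus\{b\})}(b)$. Let $V(b)$ be the largest retained value, and $\hat\delta_b$ the median of the retained estimates.

At each step the random assignment is drawn $\lceil\log_2(k^2/\alpha)\rceil$ times, and each $b$ uses the draw giving the smallest $V(b)$. Most retained groups contain no wrong fusion, so the median is reliable. Voting over disjoint groups is the idea of majority-logic decoding [Massey (1963)].

For any combination of scale levels, Proposition 2 gives recovery with probability at least $1-\alpha$ whenever

$$\Delta>91\,\sigma z\sqrt{R_{513K}}.\tag{4}$$

For $\alpha\le1/k$, by (1), the right-hand side is at most a universal multiple of the separation that every procedure needs at complexity $513K$. The full model need not be identifiable.

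### 2.4. Computational issues and refitting

There are fewer than $k^2/2$ steps, each consisting of polynomially many least squares fits. The quantity $R_K$ is never computed.

On the event of recovery, the final fit equals the oracle least squares fit in the true fused model. In particular, a predictor without effect is removed, provided its neighborhood graph is connected.

### 2.5. Multiple inputs

The definitions extend to any number of predictors, but the computational guarantee does not. Proposition 4 concerns three nominal predictors with at most two clusters each, in designs where all comparable differences are estimable. For any fixed $\gamma$, an efficient procedure that works at separation $k^\gamma\Delta^*(2,1/k)$ would solve bounded distance decoding in every lattice. Under a standard assumption of lattice cryptography, the boundary of efficient optimal fusion therefore lies between two and three predictors.

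## 3. Comparison of methods

Consider two nominal predictors with $q=k/2$ categories each, where $q$ is even. There are $m$ observations in each of the cells $(i,i)$ and $(i+1,i)$, with indices taken modulo $q$. All categories of this *ring design* are equally frequent. With double indices for predictor and category, let

$$\beta_{1i}=-\beta_{2i}=\Delta\,I_{\{i\le q/2\}}.\tag{5}$$

Here $K=2$ and $\kappa=2m$. The stepwise procedure succeeds with probability at least $1-1/k$ once $\Delta$ exceeds a constant multiple of $\sigma\sqrt{(\log k)/m}$.

The estimate of Bondell and Reich and of Gertheiss and Tutz minimizes

$$\|y-X\beta\|^2+\lambda\sum_{l=1}^2\sum_{i>j}w^{(l)}_{ij}|\beta_{li}-\beta_{lj}|.\tag{6}$$

In this design their weights are proportional to $1$ or, in the adaptive version, to $|\hat\beta^{(LS)}_{li}-\hat\beta^{(LS)}_{lj}|^{-1}$. Proposition 5 shows that, with probability tending to one, the true pattern appears nowhere on the coefficient path if

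$$\Delta=o\bigl(\sigma\sqrt{k/m}\,(\log k)^{-3/2}\bigr).\tag{7}$$

Neither tuning nor a final refit can then help. Clustering the least squares estimates fails as well. These methods can thus lose a factor of order $\sqrt k/\log^2k$ in separation, or nearly $k$ in the number of replications.

## 4. Summary and discussion

For two predictors, finding the correct fusion is about as difficult as testing one difference in the least favorable model of similar complexity. To attain this limit, fusion and refitting are alternated, so that early decisions stabilize later ones. For three nominal predictors the analogous computational claim fails under a lattice assumption.

Some limitations remain. For fixed $\alpha$, the upper and lower bounds differ by a factor of order $\sqrt{\log k}$. Ordinal and spatial predictors require an upper bound $K$ as input, and the bounds then match only up to a constant factor in $K$. Additional covariates are not covered, and the constants have not been optimized.

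## Appendix

### The necessary separation

**Proposition 1.** *Inequality (1) holds for every design, all scale levels and every $K\ge2$.*

*Proof.* Let $0<R<R_K$ and $\Delta>0$. By scaling, there are a vector $\beta$ and a comparable pair $(i,j)$ with $K(\beta)\le K$, $\beta_i-\beta_j=\Delta$ and $\|X\beta\|\le\Delta/\sqrt R$.

Let $\psi$ map the values of $\beta$ to integers, identifying the two values $\beta_i,\beta_j$ and no others. For large $M$, both $\beta^0=M\psi(\beta)$ and $\beta^1=\beta^0+\beta$ belong to $\Theta(K,\Delta)$. Their patterns differ at $(i,j)$.

By the Neyman–Pearson lemma, any procedure errs under one of them with probability at least $\Phi(-\|X\beta\|/(2\sigma))$. Error at most $\alpha$ therefore requires $\Delta\ge2\sigma z_{1-\alpha}\sqrt R$. ∎

### Recovery for two predictors

**Proposition 2.** *Consider any design with two predictors and any $\beta\in\Theta(K,\Delta)$. The procedure of Section 2 recovers the pattern with probability at least $1-\alpha$ in each of the following cases:*

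*(a) both predictors are nominal and $\Delta>2\sigma z\sqrt{32R_{K+1}}$;*

*(b) the scale levels are arbitrary and $\Delta>2\sigma z\sqrt{2048R_{513K}}$.*

**Remarks.** Some increase of $K$ in (b) is unavoidable. Suppose the design consists of two connected parts, each containing one category of the second predictor. Let the ordered categories of the first predictor switch between the parts $2(K-1)$ times. Then $R_K$ is finite. But a null vector of $X$ that separates the parts is the difference of two vectors of complexity $K$ with different patterns, so $\Delta^*=\infty$.

The proof uses the correspondence between block designs and electrical networks [Tjur (1991)]. Categories are vertices, and observations are edges of unit resistance. Changing the sign of the second predictor turns a coefficient vector $\beta$ into a vector $u$ with the same pattern and complexity, and

$$\|X\beta\|^2=\|\nabla u\|^2=:\mathcal E(u),\qquad(\nabla u)_s=u_{i(s)}-u_{j(s)}.$$

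The variance $r_A$ extends to all pairs of categories by

$$r_A(i,j)=\sup\{(u_i-u_j)^2:\ u\text{ respects }A,\ \mathcal E(u)\le1\}.$$

This is the effective resistance after contracting the pairs in $A$. We use the following standard facts [Lyons and Peres (2016)].

- Resistance is the least energy of a unit flow. It satisfies the triangle inequality and does not increase under contraction.
- Eliminating all vertices outside a set $N$ gives a network on $N$ with conductances $c_{vw}\ge0$ and the same resistances. The energy of a function on $N$ equals that of its harmonic extension.
- In any network on $N$, the sum of $c_{vw}r(v,w)$ over the edges is at most $|N|-1$ [Foster (1949)].

Regions of small resistance in well-connected graphs were studied by Anari and Oveis Gharan (2015) and Alev et al. (2018). Here we need localized functions of small energy, from which simple models can be built. Part (a) of the first lemma rests on a familiar hitting estimate, whose proof is included.

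**Lemma 1.** *Fix $A$, a nonempty set $T$ of categories and $\rho>0$. Let $N$ be a maximal subset of $T$ whose distinct elements satisfy $r_A(v,w)>\rho$. There are nonnegative vectors $g_v$, $v\in N$, which respect $A$, have disjoint supports and satisfy $g_v(v)=1$, such that:*

*(a) $r_A(i,v)<2\rho$ whenever $i\in T$ and $g_v(i)>0$;*

*(b) $\sum_{v\in N}\mathcal E(g_v)\le8|N|/\rho$.*

*Proof.* Work in the contracted network. Let $h_v$ be $1$ at $v$, $0$ on $N\setminus\{v\}$, and harmonic elsewhere. On components that do not meet $N$, set $h_v=0$. Then $h_v\ge0$ and $\sum_vh_v\le1$, so the vectors $g_v=(2h_v-1)_+$ have disjoint supports.

In the reduced network on $N$ we have $\mathcal E(h_v)=\sum_wc_{vw}$. All resistances there exceed $\rho$, so Foster's bound gives $\sum_v\mathcal E(h_v)\le2|N|/\rho$. Since $\mathcal E(g_v)\le4\mathcal E(h_v)$, (b) follows.

Claim (a) is trivial if $i$ has been contracted with a point of $N$. Otherwise, ground $N$ and inject a unit current at $i$. Let $\phi$ be the resulting potential. By maximality, $i$ is within resistance $\rho$ of a point of $N$, and hence $\phi(i)\le\rho$.

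Let $p$ be the current leaving at $v$. Since $h_v$ is harmonic off $N$ and $\phi$ vanishes on $N$, summation by parts gives

$$0=\langle\nabla h_v,\nabla\phi\rangle=h_v(i)-p.$$

Thus $p>1/2$. Decompose the current, which is acyclic, into directed paths, and let $f$ be the part ending at $v$. On every edge, $f$ has the direction of $\nabla\phi$ and is no larger. Hence $\|f\|^2\le\langle f,\nabla\phi\rangle=p\phi(i)$. The unit flow $f/p$ from $i$ to $v$ has energy at most $\rho/p<2\rho$. ∎

**Lemma 2.** *In the setting of Lemma 1, let $G$ be a set of comparable pairs with endpoints in $T$. All but at most $2|N|+|G|/8$ pairs $b\in G$ satisfy*

$$r_{A\cup(G\setminus\{b\})}(b)\le128\rho.$$

*Proof.* For $i\in T$ choose $\pi(i)\in N$ with $r_A(i,\pi(i))\le\rho$. A unit flow of least energy gives a vector $f_i\in\mathbb R^n$ with $\|f_i\|^2\le\rho$ and $u_i-u_{\pi(i)}=\langle f_i,\nabla u\rangle$ for all $u$ respecting $A$. Let $F$ be the matrix with columns $f_i-f_j$, $(i,j)\in G$. Its squared Frobenius norm is at most $4\rho|G|$.

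Write $e$ for unit vectors. Let $\Pi$ be the orthogonal projection of $\mathbb R^G$ onto

$$Z=\Bigl\{a:\sum_{b=(i,j)\in G}a_b(e_{\pi(i)}-e_{\pi(j)})=0\Bigr\}.$$

For $a\in Z$ and $u$ respecting $A$, the values of $u$ on $N$ cancel, so that

$$\sum_{b=(i,j)\in G}a_b(u_i-u_j)=\langle Fa,\nabla u\rangle.$$

Fix $b=(i,j)$, take $a=\Pi e_b$, and let $u$ also respect $G\setminus\{b\}$. The left-hand side becomes $\Pi_{bb}(u_i-u_j)$. Therefore, if $\Pi_{bb}>0$,

$$r_{A\cup(G\setminus\{b\})}(b)\le\|F\Pi e_b\|^2/\Pi_{bb}^2.$$

Since $\operatorname{tr}(I-\Pi)\le|N|$, at most $2|N|$ pairs have $\Pi_{bb}<1/2$. Since $\sum_b\|F\Pi e_b\|^2\le4\rho|G|$, at most $|G|/8$ pairs have $\|F\Pi e_b\|^2>32\rho$. All other pairs satisfy the claim. ∎

*Proof of Proposition 2.* Consider the *oracle run*, in which each test is replaced by the correct decision. Its sequence of models and chosen pairs depends on the random assignments but not on $\epsilon$. We first bound the variances along this run.

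*Step 1: construction of simple models.* Fix a stage of the run, and let $T$ be the set of endpoints of untested pairs. Suppose that, for some $\rho>0$,

$$r_A(b)>4\rho\quad\text{for every untested pair }b.\tag{8}$$

Apply Lemma 1. Each $v\in N$ belongs to an untested pair $(v,w)$. By (8) and Lemma 1(a), $g_v(w)=0$. So $g_v$ has a comparable difference equal to $1$, and

$$1\le R_{K'}\,\mathcal E(g_v)\quad\text{if }K(g_v)\le K'\text{ and }R_{K'}<\infty.\tag{9}$$

On a nominal predictor, $g_v$ takes at most one nonzero value within each true cluster. To see this, suppose first that the cluster contains a category outside $T$. All pairs involving that category have been tested, so the whole cluster is fused. Otherwise, any two members of the cluster in the support of $g_v$ are within resistance $4\rho$. By (8) they have been tested, and hence fused. The complexity of $g_v$ on a nominal predictor is thus at most $K+1$.

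On an ordinal or spatial predictor, $g_v$ can differ across at most $K-1$ tested pairs. Let $m_v$ be the number of pairs in $U$ that meet its support. Its complexity on that predictor is at most $K+m_v$. Since the supports are disjoint, $\sum_vm_v\le2|U|$.

*Step 2: case (a).* By Lemma 1(b), some $v$ has $\mathcal E(g_v)\le8/\rho$. By (9), assumption (8) is impossible for $\rho>8R_{K+1}$. Hence the chosen pair always satisfies $V(b)\le32R_{K+1}$.

*Step 3: case (b).* Let $\rho>16R_{513K}$. If (8) fails, some untested pair has $V(b)\le r_A(b)\le4\rho$. So suppose that (8) holds.

If $|U|\le128K|N|$, then

$$\sum_{v\in N}\Bigl(\frac{\rho\,\mathcal E(g_v)}{16}+\frac{m_v}{512K}\Bigr)\le|N|.$$

Some $v$ then has $\mathcal E(g_v)\le16/\rho$ and $K(g_v)\le513K$, contradicting (9). Consequently $|U|>128K|N|$.

Let $G$ be one of the random groups. Call it *bad* for $b\in U$ if $r_{A\cup(G\setminus\{b\})}(b)>128\rho$, and let $p_b$ be the probability of this event. The event is independent of whether $b\in G$. Lemma 2 therefore gives

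$$\frac1{8K}\sum_{b\in U}p_b=E\,\#\{b\in G:G\text{ is bad for }b\}\le2|N|+\frac{|U|}{64K}<\frac{|U|}{32K}.$$

So some $b$ has $p_b<1/4$. By Markov's inequality, with probability at least $1/2$, at most $4K$ of the $8K$ groups are bad for this $b$. In that case $V(b)\le128\rho$.

Letting $\rho$ decrease to $16R_{513K}$, we see that each draw yields $\min_bV(b)\le2048R_{513K}$ with probability at least $1/2$. All draws at a given stage fail with probability at most $\alpha/k^2$. Hence the bound holds at all stages, except with probability $\alpha/2$.

*Step 4: the tests are correct.* Condition on the random assignments. For the pairs it chooses, the oracle run uses at most $(k^2/2)\cdot4K\le2k^4$ estimates. Each estimate from a model without wrong fusions is normal and unbiased, with variance at most $\sigma^2V(b)$. All of these are within $\sigma z\sqrt{V(b)}$ of their targets, except with probability $4k^4e^{-z^2/2}=\alpha/2$.

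In step 1′, at most $2K-2$ of the $4K-1$ retained groups contain a wrong fusion. The median therefore satisfies the same error bound. By Steps 2 and 3, $\Delta>2\sigma z\sqrt{V(b)}$ for every chosen pair, so every test along the oracle run gives the correct decision. By induction over the stages, the actual run coincides with the oracle run. ∎

### The unordered case

**Proposition 3.** *For two nominal predictors and $K\ge2$,*

$$R_{K+1}\le25R_K\qquad\text{and}\qquad1/\kappa\le R_K\le(2K-1)/\kappa.$$

**Remarks.** The first inequality and Proposition 2(a) give (2). For $\alpha\le1/k$, both $z$ and $z_{1-\alpha}$ are of order $\sqrt{\log(1/\alpha)}$, which gives (3).

*Proof.* Let $u_i>u_j$ for a comparable pair. Let $a_1,\ldots,a_L$ be the gaps between consecutive values of $u$ in $[u_j,u_i]$, and $S_1,\ldots,S_L$ the corresponding upper level sets. These sets are nested, so $\sum_la_l|\nabla 1_{S_l}|\le|\nabla u|$ on every edge.

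If $K(u)\le K+1$, then $L\le2K+1$. Let $u'$ be the sum of $a_l1_{S_l}$ over the $K-1$ largest gaps, or over all gaps if there are fewer. Then $K(u')\le K$, $\mathcal E(u')\le\mathcal E(u)$ and

$$u'_i-u'_j\ge\frac{K-1}{2K+1}(u_i-u_j)\ge\frac{u_i-u_j}5.$$

This proves the first claim.

Next, $\kappa$ is the smallest size of a cut separating a comparable pair. The indicator of one side of such a cut gives $R_K\ge1/\kappa$. If $K(u)\le K$, then $L\le2K-1$, and

$$\mathcal E(u)\ge\kappa\sum_la_l^2\ge\kappa(u_i-u_j)^2/(2K-1).\qquad∎$$

### Three predictors

In *bounded distance decoding*, one is given a nonsingular matrix $B\in\mathbb Z^{d\times d}$ and a point $t\in\mathbb Z^d$. The distance from $t$ to the lattice $B\mathbb Z^d$ is promised to be less than $\ell/(4\sqrt d)$, where $\ell$ is the length of a shortest nonzero lattice vector. The task is to find the closest lattice point.

**Proposition 4.** *Fix $\gamma>0$, and consider designs with three nominal predictors in which all comparable differences are estimable. Suppose that a randomized polynomial-time algorithm, given $(X,y,\sigma,\Delta)$, recovers the pattern of every $\beta\in\Theta(2,\Delta)$ with probability at least $2/3$ whenever $\Delta\ge k^\gamma\Delta^*(2,1/k)$. Then bounded distance decoding can be solved in randomized polynomial time.*

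**Remarks.** By Lyubashevsky and Micciancio (2009), the conclusion would allow $\ell$ to be approximated within a polynomial factor in every lattice, which is widely assumed to be infeasible. Gupte, Vafa and Vaikuntanathan (2024) relate lattice decoding to sparse regression with general designs. Here each observation involves only three categories, and identifiability must hold for unknown real effects. As usual, Gaussian variables are generated to polynomial precision.

*Proof of Proposition 4.*

*Step 1: binary equations.* Write $t=Bw+e$, where $Bw$ is the closest point. The case $e=0$ is solved by linear algebra. Otherwise, by trying polynomially many values, we may assume that we know a power of two $r$ with $\|e\|_\infty<r\le2\|e\|_\infty$.

Expand the entries of $e+r\mathbf 1$ in $\log_2(2r)$ binary digits. Expand those of $w$ likewise, after adding a sufficiently large constant of polynomial bit length. The relation $t=Bw+e$ becomes a system of integer linear equations in binary unknowns.

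Call a vector *ternary* if its entries lie in $\{-1,0,1\}$. A ternary solution of the homogeneous system gives integer vectors with $Bw'+e'=0$ and $\|e'\|<2r\sqrt d<\ell$. Hence $e'=w'=0$. A sum of distinct powers of two with ternary coefficients vanishes only if all coefficients vanish. So the ternary solution is zero.

*Step 2: short equations.* Give every variable $x$, including those introduced below, a partner $\bar x$ and the equation $x+\bar x=1$. Using partners, each equation of Step 1 says that a sum of bits, weighted by powers of two, has a known value, say less than $2^J$.

For $j=0,\ldots,J-1$, repeatedly replace two bits $a,b$ of weight $2^j$ by a bit $f$ of weight $2^j$ and a bit $c$ of weight $2^{j+1}$. To do so, introduce two further bits $a_0,b_0$ and impose

$$a=c+a_0,\qquad b=c+b_0,\qquad f=a_0+b_0.$$

These equations imply $a+b=f+2c$, and they have a binary solution with $c=ab$. In the end, at most one bit of each weight below $2^J$ remains. The values of all remaining bits are determined by the known sum, and we prescribe them.

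The resulting system has polynomial size and a binary solution $x\in\{0,1\}^p$ that encodes $w$. Its homogeneous version implies the homogeneous equations of Step 1. A ternary solution therefore vanishes on the original variables. It then vanishes on each new group of variables in turn, because $a=b=0$ gives $f=-2c$ and hence $c=f=a_0=b_0=0$. Again the only ternary solution is zero.

*Step 3: the design.* Give each predictor the categories $0,\ldots,p$, so that $k=3(p+1)$. Put $\beta_{1i}=x_i$ and $\beta_{2i}=\beta_{3i}=-x_i$, with $x_0=0$. Let $X_0$ contain one observation in each of the following cells.

| Cell | Included for | Mean |
|---|---|---|
| $(0,0,0)$ | once | $0$ |
| $(i,i,0)$ and $(i,0,i)$ | each variable | $0$ |
| $(i,j,l)$ | each equation $x_i=x_j+x_l$ | $0$ |
| $(0,i,j)$ | each equation $x_i+x_j=1$ | $-1$ |
| $(i,0,0)$ | each prescribed $x_i$ | its value |

All these means are known without knowing $x$.

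We claim that any $\theta,\theta'\in\Theta(2,\Delta)$ with $\|X_0(\theta-\theta')\|_\infty\le\eta:=\Delta/25$ have the same pattern. Measure all coefficients relative to category $0$, and let $v=\theta_1-\theta_1'$. Subtracting the row of cell $(0,0,0)$ shows that $\theta_2-\theta_2'$ and $\theta_3-\theta_3'$ are entrywise within $2\eta$ of $-v$. It follows that $v$ satisfies every homogeneous equation of Step 2 up to an error of $6\eta$.

Write $\theta_1=a\xi$ and $\theta_1'=a'\xi'$, with binary $\xi,\xi'$ and $|a|,|a'|\ge\Delta$. We show that

$$\|v-\mu\tau\|_\infty\le6\eta\quad\text{for a ternary vector }\tau\text{ and a number }|\mu|\ge\Delta.\tag{10}$$

If $|a-a'|\le6\eta$, take $\mu=a$ and $\tau=\xi-\xi'$. Otherwise, let $c,c'$ be the sums of $\xi,\xi'$ over a pair of partners. Since $|ca-c'a'|\le6\eta$, the pair $(c,c')$ must be $(0,0)$, $(1,2)$ or $(2,1)$. The two entries of $v$ are then within $6\eta$ of $0$, of $\pm a'$, or of $\pm a$, respectively. The last two cases cannot both occur, since that would give $3|a'|\le18\eta$. This proves (10).

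Each equation has at most three terms, so $\mu\tau$ satisfies it up to an error of $24\eta<|\mu|$. By integrality, $\tau$ solves the homogeneous system, and hence $\tau=0$. All comparable differences of $\theta$ and $\theta'$ therefore agree within $16\eta<\Delta$, which proves the claim.

*Step 4: the reduction.* Let $X$ consist of $M$ copies of $X_0$ and one extra observation in each cell $(i,0,0)$, $1\le i\le p$. All comparable differences are now estimable.

Least squares over $\Theta(2,\Delta)$ has prediction error at most $2\|P_X\epsilon\|$, where $P_X$ projects onto the column space of $X$. With probability at least $1-1/k$, this is at most $4\sigma\sqrt k$. By Step 3, a wrong pattern has prediction error above $\sqrt M\Delta/25$. Hence

$$\Delta^*(2,1/k)\le100\sigma\sqrt{k/M}.$$

Take $\sigma=10k$ and $M=\lceil10^6k^{2\gamma+3}\rceil$. The assumed algorithm then applies with $\Delta=1$.

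Simulate the replicated observations from their known means, and the extra observations with mean zero. The total variation distance from the correct distribution is at most $\|x\|/\sigma\le1/10$. So the algorithm finds the pattern with probability above $1/2$. The pattern reveals $x$, and hence $w$. Repeating and keeping the closest lattice point found makes the error probability arbitrarily small. ∎

### The ring design

**Proposition 5.** *Consider the ring design with coefficients (5), and let $q\to\infty$ under (7). With probability tending to one:*

*(a) for neither choice of weights is there a $\lambda\ge0$ such that a minimizer of (6) has the true pattern;*

*(b) no threshold separates the least squares estimates of the first predictor into the true clusters.*

*Proof.* Take $\sigma=1$ and $q\ge8$. Let $x_i$ be the dummy column of category $i$ of the first predictor, and put

$$x=\sum_{i\le q/2}x_i,\qquad W_i=\sum_{j\ne i}w^{(1)}_{ij},\qquad W=\sum_{i\le q/2<j}w^{(1)}_{ij},$$

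with weights extended symmetrically. Suppose that a minimizer has the true pattern, and let $\hat e$ be its residual. Varying one coefficient, or shifting a whole cluster, gives the optimality conditions

$$2|x_i^T\hat e|\le\lambda W_i,\qquad2|x^T\hat e|=\lambda W.$$

All observations in categories $2$ and $3$ have the same mean and the same fitted value. Hence $(x_2-x_3)^T\hat e=(x_2-x_3)^T\epsilon$.

Let $P$ project onto the three-dimensional true model. Comparing (6) with its value at zero gives $\|\hat e\|\le\|y\|$, and thus $\|P\hat e\|\le\|Py\|$. Since $Px=x$ and $\|x\|^2=qm$, eliminating $\lambda$ yields

$$\frac{|(x_2-x_3)^T\epsilon|}{\sqrt m}\le\sqrt q\,\bigl(\Delta\sqrt{2m}+\|P\epsilon\|\bigr)\frac{W_2+W_3}{W}.\tag{11}$$

For constant weights, the last ratio is at most $8/q$.

For adaptive weights, consider the least squares difference $D$ of two categories at cyclic distance $d\le q/2$. It is normal, its mean is at most $\Delta$ in absolute value, and its variance is

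$$s_d^2=\frac{2d(q-d)}{qm}\in\Bigl[\frac dm,\frac q{2m}\Bigr].$$

The largest such $|D|$ is $O_p(\sqrt{q\log q/m})$. Hence $1/W=O_p(q^{-2}\sqrt{q\log q/m})$.

Bounding the normal density gives $P(|D|<s_d/q^2)\le q^{-2}$ and

$$E\bigl[|D|^{-1}I_{\{|D|\ge s_d/q^2\}}\bigr]\le(1+2\log q)/s_d.$$

Summing over $d$ shows that $W_2+W_3=O_p(\sqrt{qm}\log q)$. The ratio in (11) is therefore $O_p(q^{-1}\log^{3/2}q)$.

For both choices of weights, the right-hand side of (11) tends to zero in probability under (7). The left-hand side is distributed as $|N(0,4)|$. Since (11) does not involve $\lambda$, this proves (a).

For (b), the errors of the estimates $\hat\beta^{(LS)}_{1i}-\hat\beta^{(LS)}_{1q}$ are jointly distributed as $\sqrt{2q/m}\,\mathbb B(i/q)$, where $\mathbb B$ is a Brownian bridge. Almost surely, the ranges of $\mathbb B$ on $[0,1/2]$ and $[1/2,1]$ overlap in an interval of positive length. Since $\Delta=o(\sqrt{q/m})$, the ranges of the estimates in the two clusters overlap with probability tending to one. ∎
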